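# Blind Noise Suffices for Exploration in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise augmentation explores by planning in a randomly perturbed world model. Its regret guarantees scale the noise to the learner's uncertainty, which is hard to measure for deep models. We show that this step can be dropped. Our agent draws a random goal state and a heavy-tailed radius. It keeps the actions whose predicted value is within the radius of the best, and uses them to maximize the predicted likelihood of the goal. The state space and the model learner are arbitrary. If the predicted transition densities are at most $C$ and the learner's cumulative squared Hellinger error is at most $\beta$, the regret over $K$ episodes with $A$ actions and horizon $H$ is

$$\tilde{\mathcal O}\Big(\mathrm{poly}(H,A)\sqrt{C\beta K}\;\exp\big(\tfrac12\sqrt{\log A\,\log (CK)}\big)\Big),$$

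which grows as $K^{1/2+o(1)}$. We prove that, as $K$ grows, every agent with blind noise must pay the last factor, including its constant $\tfrac12$. Plain maximum likelihood also gives regret $K^{1/2+o(1)}$. The main tool is an inequality showing that policies aimed at random goals cover all policies, even when each goal has probability zero of being reached.

## 1 Introduction

A model-based reinforcement learning (RL) agent fits a world model to its experience and plans inside it. It must also act so as to expose the errors of that model. The standard tool is optimism: UCRL2 (Jaksch et al., 2010) plans in the most favorable member of a confidence set. Such sets are impractical for neural world models, so Pacchiano et al. (2021) proposed planning in a *noise augmented* model instead.

Their work leaves two obstacles. First, the noise must match the learner's uncertainty at each state-action pair, and their guarantees are tabular. Later guarantees assume calibrated uncertainty (Curi et al., 2020), linear structure (Wang and Li, 2023), or anti-concentration and bounded eluder dimension (Ishfaq et al., 2021). The eluder dimension can be exponential even for shallow networks (Dong et al., 2021).

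Second, their experiments show that maximizing over an ensemble favors its least accurate members. Their remedy is a Model Radius Constraint, which limits how far an optimistic prediction may be from the mean one. It comes without analysis.

We ask whether the noise needs to reflect uncertainty at all, and call it *blind* if it does not. Familiar blind schemes such as $\epsilon$-greedy can need exponentially many episodes (Osband et al., 2019). We show that a different blind noise, held within a random radius, is nearly optimal. We make three contributions.

**Random goals cover every policy.** Draw a state from the reference measure of the world model, maximize its likelihood, and then act uniformly. We prove that this dominates the state-action law of every policy, up to a remainder that decays faster than any power of the domination factor (Theorem 4). The proof needs no metric, features or latent states.

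**Blind noise has regret $K^{1/2+o(1)}$.** This holds for any accurate online learner (Theorem 1) and for maximum likelihood on the replay buffer (Theorem 2). The agent keeps one world model and solves two ordinary planning problems per episode. It uses no counts, bonuses, ensemble spread or occupancy estimates.

**The price of blindness.** No blind agent attains $\sqrt K\,\mathrm{polylog}\,K$. For fixed $A$ and $C$, and up to factors polynomial in $H$ and $\log K$, the optimal blind regret is $\sqrt K\exp(\tfrac12\sqrt{\log A\log K})$ (Theorems 1 and 3).

Section 2 gives the setting and earlier work. Section 3 presents the algorithm and its guarantees, and Section 4 the two inequalities behind them. Section 5 discusses deep world models. All proofs are in the appendix.

## 2 Background and Related Work

An MDP $\mathcal M$ has a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, a horizon $H$ and a start state $s_1$. A random start can be modeled by one extra step. The kernel $P_h(\cdot\mid s,a)$ is the joint law of a reward in $[0,1]$ and the next state.

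A *policy* is a mixture of randomized Markov policies. We write $\mathbb E_\pi$ for expectation under $\pi$, $V(\pi)$ for its value, and $\pi^*$ for a deterministic optimal Markov policy. Inside an expectation, a function $f_h$ is evaluated at $(s_h,a_h)$.

An MDP is **$C$-bounded** if there are reference probability measures $\mu_2,\dots,\mu_H$ such that, for $h<H$, the next state has a jointly measurable density

$$p_h(z\mid s,a)\le C\quad\text{with respect to }\mu_{h+1}.$$

We put $\mu_1=\delta_{s_1}$. This condition is known as pushforward coverability (Amortila et al., 2024). Tabular MDPs satisfy it with $C=|\mathcal S|$. MDPs of rank $d$ with a compact feature set satisfy it with $C=d$, by averaging the transition laws of a barycentric spanner. Section 5 treats Gaussian world models.

Before episode $k\le K$, where $K\ge2$, a learner outputs a world model $\hat{\mathcal M}_k$. Hats denote quantities in that model, and we drop $k$ when it is clear. The model's optimal values are $\hat Q^*_h$ and $\hat V^*_h$, and $\hat V^*=\hat V^*_1(s_1)$. Its action gaps are

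$$g_{k,h}(s,a)=\hat V^*_h(s)-\hat Q^*_h(s,a)\in[0,H].$$

We measure its error by the Hellinger distance $e_{k,h}(s,a)\in[0,1]$:

$$e_{k,h}^2=\tfrac12\int\Big(\sqrt{d\hat P_h}-\sqrt{dP_h}\Big)^2,\qquad \ell_k(\pi)=\mathbb E_\pi\sum_h e_{k,h}^2,\qquad \hat\ell_k(\pi)=\hat{\mathbb E}_\pi\sum_h e_{k,h}^2 .$$

Let $\pi_k$ be the policy of episode $k$, viewed as a mixture over that episode's noise. We split the regret by the Optimism Decomposition of Pacchiano et al. (2021):

$$R(K)=\underbrace{\sum_{k=1}^K\big(V(\pi^*)-\hat V_k(\pi_k)\big)}_{\text{Optimism}}+\underbrace{\sum_{k=1}^K\big(\hat V_k(\pi_k)-V(\pi_k)\big)}_{\text{Estimation Error}}.\tag{1}$$

Optimistic algorithms make the first term nonpositive. We show instead that it can be large only when the agent's own trajectories reveal a prediction error.

| Work | Setting | Exploration is driven by | Rate in $K$, up to logs |
|---|---|---|---|
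| Pacchiano et al. (2021) | tabular | counts or bootstrap | $\sqrt K$ |
| Cassel and Rosenberg (2026) | tabular | ensemble quantiles | $\sqrt K$ |
| Ishfaq et al. (2021) | eluder dimension, anti-concentration | ensemble maximum | $\sqrt K$ |
| Xie et al. (2023) | coverability | search over a confidence set | $\sqrt K$ |
| Foster et al. (2021) | bounded decision-estimation coefficient | a design computed each episode | $\sqrt K$ |
| Amortila et al. (2024) | coverability | an iteratively optimized cover | PAC guarantee |
| Hu et al. (2026) | linear MDPs, few oracle calls | a log-determinant design | $K^{3/4}$ |
| **This paper** | any $C$-bounded class | **blind noise** | $K^{1/2+o(1)}$ |

The closest work is that of Foster et al. (2021) and Amortila et al. (2024). They show that a point estimate of the model is enough if one computes an exploratory distribution over policies from it. We use their separation of estimation from decision making, but replace that computation by one random draw.

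Our law for the radius is a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). On tabular problems our algorithm is a close relative of PC-IGW (Foster et al., 2021), and covering by one policy per state is standard (Jin et al., 2020). The new difficulty arises when states cannot be enumerated or revisited.

Random goals and random rewards are used in practice (Nair et al., 2018; Mahankali et al., 2024). We know of no earlier regret guarantee for them with general state spaces and model classes. For low-rank MDPs, guarantees based on maximum likelihood typically assume access to the fitted factors (Agarwal et al., 2020; Uehara et al., 2022; see also arXiv:2612.28975). We need only densities and samples from the reference measure.

## 3 Algorithms

**Assumption 1 (World models).** Each $\hat{\mathcal M}_k$ is $C$-bounded, with given reference measures $\hat\mu_h$ and densities $\hat p_h$.

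The algorithm has one parameter, an integer $L\ge0$. It fixes radii $\epsilon_i$ and probabilities $w_i$ for $i=0,\dots,L$:

$$\epsilon_i=H2^{-i},\qquad \sigma=\frac{H}{2^{L+1}-1},\qquad w_i=\frac{\sigma}{\epsilon_i}.\tag{2}$$

The $w_i$ sum to one. To *tune at scale $\sigma_0$* means to take the least $L$ with $\sigma\le\sigma_0$.

> **Algorithm 1: Blind Noise Augmentation.** For $k=1,\dots,K$:
>
> 1. Obtain $\hat{\mathcal M}_k$ from the learner and compute its gaps $g_{k,h}$.
> 2. Draw an index $i\sim w$, a uniform step $t\in\{1,\dots,H\}$, and a goal $z\sim\hat\mu_t$.
> 3. Keep the actions $\mathcal A_h(s)=\{a: g_{k,h}(s,a)\le\epsilon_i\}$.
> 4. Plan for the goal. Set $\tilde Q_h=0$ for $h\ge t$. If $t>1$, set $\tilde Q_{t-1}(s,a)=\hat p_{t-1}(z\mid s,a)$. For $h<t-1$, set
> $$\tilde Q_h(s,a)=\hat{\mathbb E}\Big[\max_{a'\in\mathcal A_{h+1}(s_{h+1})}\tilde Q_{h+1}(s_{h+1},a')\;\Big|\;s_h=s,\ a_h=a\Big].$$
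> 5. At each step $h$, play a uniformly random maximizer of $\tilde Q_h(s_h,\cdot)$ over $\mathcal A_h(s_h)$. Give the trajectory to the learner.

Step 3 adapts the Model Radius Constraint. An action is kept exactly when it is greedy for some function between $\hat Q^*_h$ and $\hat Q^*_h+\epsilon_i$. So the radius sets the amount of optimism, and the goal sets its direction.

If the models share their reference measures, as tabular and Gaussian models do, the law of $(i,t,z)$ is fixed before any data arrive. Otherwise the goal distribution is read off the current model.

### 3.1 Concentration

We consider two standard guarantees for the learner, each with a known bound $\beta\ge1$:

$$\textbf{online:}\quad \mathbb E\sum_{k\le K}\ell_k(\pi_k)\le\beta;\tag{3}$$

$$\textbf{offline:}\quad \sum_{n<k}\ell_k(\pi_n)\le\beta\ \text{ for all }k\le K,\ \text{ with probability at least }1-1/K.\tag{4}$$

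Both concern only the distributions on which data are collected. Neither asks the learner to know where it is wrong.

**Lemma 1 (standard).** Let $\mathbf M$ be a finite class of $C$-bounded MDPs that contains $\mathcal M$, and fit each step $h$ separately. The Bayesian mixture under the uniform prior satisfies (3) with $\beta=\max\{1,\frac H2\log|\mathbf M|\}$. Maximum likelihood satisfies (4) with $\beta=\max\{1,H\log(HK|\mathbf M|)\}$. Both satisfy Assumption 1.

### 3.2 Blind Noise with an Online Learner

Throughout, let

$$\Gamma=\exp\Big(\sqrt{\log A\,\log(CK)}\Big),\qquad \Lambda=HA^3C\,\Gamma,\qquad \eta=\sqrt{C/K}.$$

For fixed $A$ and $C$ we have $\Gamma=K^{o(1)}$.

**Theorem 1.** Suppose Assumption 1 and (3) hold. Algorithm 1, tuned at scale $H^2\sqrt{\Lambda\beta/K}$, satisfies

$$\mathbb E R(K)=\mathcal O\Big(H^{7/2}A^{3/2}\sqrt{C\,\Gamma\beta K}\,\log K\Big).$$

No structure is assumed of the true MDP. The proof treats each episode separately, so it also covers a true MDP that changes between episodes, as in contextual MDPs. For finite $\mathcal S$ with uniform reference measures, $\Lambda$ can be replaced by $H|\mathcal S|A$, which gives $\mathcal O(H^{7/2}\sqrt{|\mathcal S|A\beta K}\log K)$.

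### 3.3 Blind Noise with Maximum Likelihood

World models are usually trained on a replay buffer, which gives (4) but need not give (3). The same algorithm still works.

**Theorem 2.** Suppose Assumption 1 and (4) hold, and $\mathcal M$ is $C$-bounded. With probability at least $1-1/K$, Algorithm 1 tuned at scale $\Lambda^2\sqrt{\beta/K}$ satisfies

$$R(K)\le \mathrm{poly}(H,\log K)\cdot\Lambda^2\sqrt{(\beta+C)K}.$$

The agent need not know the reference measures of $\mathcal M$.

### 3.4 The Price of Blind Noise

For the lower bound we use a broad definition. An agent is **blind** if it meets two conditions:

- In episode $k$ it draws a seed $\omega_k$ independently of the past, from a law that depends only on $k$ and $(\mathcal S,A,H,K,C,\beta)$.
- Its action distribution at the *last* step is a function of $k$, $\omega_k$, the state $s_H$, and the predicted reward distributions at $s_H$.

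Its behavior at earlier steps is unrestricted. The definition includes Algorithm 1, and $\epsilon$-greedy or softmax policies with preset schedules. It also includes planning under any data-independent reward noise, with ties broken by the seed and with arbitrary noise on the dynamics.

**Theorem 3.** Fix integers $A\ge2$, $c\ge0$ and $j\ge1$. Let $C=2A^c$, $H=c+j+1$ and $K=A^{c+j^2+2j}$. For every blind agent there is a class of $A^{c+j}+1$ finite $C$-bounded MDPs with uniform reference measures, and a maximum likelihood learner satisfying (3) with $\beta=1$, such that on some member of the class

$$\mathbb E R(K)\ \ge\ \sqrt{\frac{CK}{32A}}\;\exp\Big(\tfrac12\sqrt{\log A\,\log(K/C)}\Big)-1 .$$

Fix $A$ and $c$ and let $j$ grow. Then $H=\mathcal O(\sqrt{\log K})$, so Theorems 1 and 3 agree up to a polylogarithmic factor. Theorem 3 also shows that a factor $\sqrt C$ is needed.

On these instances the optimal $Q$-functions form a Bellman-complete class, so global optimism has regret $\tilde{\mathcal O}(\sqrt{CAK})$ (Xie et al., 2023). The exponential factor is therefore due to blindness.

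## 4 Anti-concentration and Optimism

**Random goals.** Analyses of noise augmentation usually show that the noise exceeds the estimation error with constant probability. A blind agent has no error estimate to scale its noise to. We prove an anti-concentration property of its trajectories instead.

**Theorem 4.** Consider any $C$-bounded MDP and any measurable nonempty action sets $\mathcal A_h(s)$. Let $\Pi$ be the set of policies that use only these actions. Let $\bar\pi$ draw $t$ uniformly and $z\sim\mu_t$, and then follow Steps 4 and 5 of Algorithm 1 in this MDP. For every integer $j\ge0$, every $\pi\in\Pi$, every $h$ and every measurable $f_h:\mathcal S\times\mathcal A\to[0,1]$,

$$\mathbb E_\pi f_h\ \le\ HCA^{j+1}\,\mathbb E_{\bar\pi}f_h+C\,4^{-j}A^{-j(j-1)/2}.\tag{5}$$

Uniform actions alone lose a factor $A$ per step, hence $A^H$ in total. The goals prevent this loss from accumulating. At each step they shrink the mass that is still uncovered, by a factor that improves as the domination factor grows.

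Let $\Pi_k^i$ be the policies allowed by radius $\epsilon_i$ in episode $k$, and let $\pi_k^i$ be the agent's policy given the index $i$. Then $\pi_k=\sum_iw_i\pi_k^i$. Apply (5) to the world model with $j=\lceil\sqrt{\log_A(CK)}\rceil+1$. Since $A^{j+1}\le A^3\Gamma$ and $j(j-1)\ge\log_A(CK)$,

$$\hat{\mathbb E}_\pi f_h\le\Lambda\,\hat{\mathbb E}_{\pi_k^i}f_h+\eta\qquad\text{for all }\pi\in\Pi_k^i.\tag{6}$$

**Random radii.** By (2), each radius costs at most $H\sigma$ in predicted value per episode. Large radii are rare. But if $\pi^*$ needs a large radius, then the model predicts that it is poor, and only a large error can make it optimal. The next lemma balances these effects.

**Lemma 2.** Fix $k$, and let $\mathsf E$ be expectation in either $\hat{\mathcal M}_k$ or $\mathcal M$. Suppose that $\mathsf E_\pi f_h\le\Lambda'\mathsf E_{\pi_k^i}f_h+\eta'$ for all $i$, $h$, $\pi\in\Pi_k^i$ and $[0,1]$-valued $f_h$. Then for all $b>0$ and all $[0,1]$-valued $f_1,\dots,f_H$,

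$$b\,\mathsf E_{\pi^*}\sum_hf_h\ \le\ \mathsf E_{\pi^*}\sum_hg_{k,h}+\sigma+\frac{\Lambda'Hb^2}{2\sigma}\,\mathsf E_{\pi_k}\sum_hf_h^2+bH(L+1)\eta'.$$

Taking $f_h=e_{k,h}$ bounds the Optimism term by the learner's error on the agent's own data.

**The offline case.** Under (4), the argument at first looks circular. The goals give good coverage only if the model is accurate, and the model is accurate only where past coverage was good. Appendix A.5 resolves this by bounding the cumulative coverage defect by half of itself plus a controlled term.

## 5 Blind Noise in Deep RL

**Probabilistic dynamics models.** Let $\mathcal S=\mathbb R^D$. Suppose the model predicts a diagonal Gaussian with mean in $[0,1]^D$ and standard deviations in $[\tau_-,\tau_+]$, both arbitrary functions of $(s,a)$. Each coordinate's density is at most $\tau_+/\tau_-$ times a Gaussian density with deviation $\tau_+$. Normalizing the supremum of these over the mean gives a fixed reference measure, with

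$$C\le\Big(\frac{\tau_+}{\tau_-}+\frac1{\tau_-\sqrt{2\pi}}\Big)^D .$$

If the true MDP is represented by such a network with $B$ bits, Lemma 1 gives $\beta=\tilde{\mathcal O}(HB)$. The architecture enters Theorems 1 and 2 only through $\sqrt B$.

**Comparison with maximizing over models.** The following known example (see Foster and Rakhlin, 2023) formalizes the exploitation of poor ensemble members. There are $K$ equally likely states. A safe action pays $1/2$ and a risky action pays $0$. For each state, one false model predicts that the risky action pays $1$ there.

An agent that maximizes, at each state, over all models consistent with the data tries the risky action at every new state. Its regret is $\Omega(K)$. Here $C=1$ and $|\mathbf M|=K+1$, so Algorithm 1 has regret $K^{1/2+o(1)}$.

**Planning.** Both planning problems can be solved by the random discretization of Rust (1997).

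**Proposition 1.** Suppose that sampling from $\hat\mu_h$, and evaluating $\hat p_h$ and the predicted mean rewards, take unit time. Apart from the learner, Algorithm 1 can be implemented in time $\mathrm{poly}(H,A,C,K)$ so that Theorems 1 and 2 still hold. The failure probability in Theorem 2 becomes $2/K$.

## 6 Conclusion and Future Work

For world models with bounded densities, noise augmentation needs no measure of uncertainty. A random goal within a random radius gives regret $K^{1/2+o(1)}$ on arbitrary state spaces. For online learners, the subpolynomial factor is the best that any blind agent can achieve.

Our results need finitely many actions, and for Gaussian models $C$ is exponential in the state dimension. We have not optimized the powers of $H$ and $A$, or the power of $\Lambda$ in Theorem 2. We report no experiments, and the practical performance of the method remains to be tested.

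## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- P. Amortila, D. Foster and A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.
- A. Cassel and A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.
- S. Curi, F. Berkenkamp and A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. arXiv:2006.08684, 2020.
- K. Dong, J. Yang and T. Ma. Provable model-based nonlinear bandit and reinforcement learning. arXiv:2102.04168, 2021.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
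- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.
- H. Hu, J. Qian and D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.
- H. Ishfaq et al. Randomized exploration for reinforcement learning with general value function approximation. arXiv:2106.07841, 2021.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- S. Mahankali et al. Random latent exploration for deep reinforcement learning. ICML, 2024.
- A. Nair et al. Visual reinforcement learning with imagined goals. NeurIPS, 2018.
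- *Near-optimal PAC learning for low-rank MDPs.* arXiv:2612.28975, 2026.
- I. Osband, B. Van Roy, D. Russo and Z. Wen. Deep exploration via randomized value functions. JMLR, 2019.
- A. Pacchiano, P. Ball, J. Parker-Holder, K. Choromanski and S. Roberts. Towards tractable optimism in model-based reinforcement learning. UAI, 2021. arXiv:2006.11911.
- J. Rust. Using randomization to break the curse of dimensionality. Econometrica, 1997.
- D. Simchi-Levi and Y. Xu. Bypassing the monster. Mathematics of Operations Research, 2022.
- M. Uehara, X. Zhang and W. Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR, 2022.
- L. Wang and P. Li. Exploration in model-based reinforcement learning with randomized reward. arXiv:2301.03142, 2023.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

# Appendix

## A Optimism

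### A.1 Auxiliary Results

The arguments in this subsection are standard; see Agarwal et al. (2020) and Foster et al. (2021).

**Proof of Lemma 1.** At each step $h$, the cumulative log loss of the Bayesian mixture exceeds that of the true kernel by at most $\log|\mathbf M|$. Take expectations, use $\mathrm{KL}\ge2e_{k,h}^2$, and sum over $h$. A mixture of $C$-bounded kernels is $C$-bounded with respect to the same mixture of their reference measures.

For maximum likelihood, fix $h$ and a candidate kernel with Hellinger error $e_h$. Let $X_n$ be its likelihood ratio against the truth on the step-$h$ observation of episode $n$. Given the past, $\sqrt{X_n}$ has mean $1-\mathbb E_{\pi_n}e_h^2$. Hence

$$\prod_{n<k}\sqrt{X_n}\,\exp\big(\mathbb E_{\pi_n}e_h^2\big)$$

is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/K$ all these processes stay below $HK|\mathbf M|$. The maximum likelihood kernel has $\prod_{n<k}X_n\ge1$. Take logarithms and sum over $h$. ∎

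**Lemma 3.** For every policy $\pi$,

$$\hat V^*-\hat V(\pi)=\hat{\mathbb E}_\pi\sum_hg_h,\tag{7}$$

$$|V(\pi)-\hat V(\pi)|\le\sqrt2H\min\Big\{\mathbb E_\pi\sum_he_h,\ \hat{\mathbb E}_\pi\sum_he_h\Big\},\tag{8}$$

$$V(\pi)-\hat V^*\le\sqrt2H\,\mathbb E_\pi\sum_he_h-\mathbb E_\pi\sum_hg_h.\tag{9}$$

*Proof.* Total variation is at most $\sqrt2e_h$. So the means of a $[0,H]$-valued function under $P_h$ and $\hat P_h$ differ by at most $\sqrt2He_h$.

Telescoping $\hat V_h^*(s_h)$ along a model trajectory gives (7), and along a true trajectory gives (9). For Markov $\pi$, telescoping its value function in one MDP along a trajectory of the other gives the two bounds in (8). Each extends to mixtures by averaging. ∎

By (7) and (2), the total cost of the noise is

$$\hat V_k^*-\hat V_k(\pi_k)\le\sum_iw_iH\epsilon_i=H(L+1)\sigma.\tag{10}$$

**Lemma 4.** For every policy $\pi$ and every $[0,1]$-valued $f_h$,

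$$\hat{\mathbb E}_\pi f_h\le3\,\mathbb E_\pi f_h+12H\ell(\pi),\qquad \hat\ell(\pi)\le15H^2\ell(\pi).$$

Both inequalities also hold with the two MDPs exchanged.

*Proof.* For $v:\mathcal S\to[0,1]$, the triangle inequality in $L^2$ gives $(\hat P_tv)^{1/2}\le(P_tv)^{1/2}+\sqrt2e_t$. Therefore

$$\hat P_tv\le(1+1/H)P_tv+4He_t^2 .$$

By linearity we may take $\pi$ Markov. Let $v_t(s)=\hat{\mathbb E}_\pi[f_h\mid s_t=s]$, defined by backward recursion. For $t<h$,

$$\mathbb E_\pi v_t(s_t)\le(1+1/H)\,\mathbb E_\pi v_{t+1}(s_{t+1})+4H\,\mathbb E_\pi e_t^2 .$$

Iterate and use $(1+1/H)^H\le3$. For the second inequality, take $f_h=e_h^2$ and sum over $h$. The argument is symmetric in the two MDPs. ∎

### A.2 Random Goals: Proof of Theorem 4

For $\pi\in\Pi$, define the density of $s_h$ with respect to $\mu_h$, at every point, by

$$q_1^\pi=1,\qquad q^\pi_{h+1}(z)=\mathbb E_\pi\,p_h(z\mid s_h,a_h).$$

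Let $F_h(z)=\sup_{\pi\in\Pi}q_h^\pi(z)\le C$. By dynamic programming, $F_h$ is measurable, and the policy $\pi_{h,z}$ with goal $z$ at step $h$ attains the supremum. For $t\le h$, put

$$\bar q_{t,h}(s)=\int q_h^{\pi_{t,z}}(s)\,\mu_t(dz),\qquad W_h=\sum_{t\le h}\bar q_{t,h},\qquad u_h(\lambda)=\int(F_h-\lambda W_h)_+\,d\mu_h .$$

Thus $u_h(\lambda)$ is the mass left uncovered at domination factor $\lambda$. We claim that, for all $\lambda>0$ and $h<H$,

$$u_{h+1}(A\lambda)\le\frac{C}{4\lambda}\,u_h(\lambda).\tag{11}$$

**Splitting the flow into a goal.** Write $\pi_z=\pi_{h+1,z}$, and let $\pi_z(a\mid s)$ be its rule at step $h$. Define

$$G=(F_h-\lambda W_h)_+,\qquad G_z=(q_h^{\pi_z}-\lambda W_h)_+ .$$

Then $q_h^{\pi_z}\le\lambda W_h+G_z$ and $G_z\le\min\{G,q_h^{\pi_z}\}$. By optimality of $\pi_z$,

$$F_{h+1}(z)=\int\sum_aq_h^{\pi_z}(s)\,\pi_z(a\mid s)\,p_h(z\mid s,a)\,\mu_h(ds).\tag{12}$$

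A policy whose goal step is $t\le h$ plays each action of $\mathcal A_h(s)$ with probability at least $1/A$. Hence

$$\int W_h(s)\sum_{a\in\mathcal A_h(s)}p_h(z\mid s,a)\,\mu_h(ds)\le A\sum_{t\le h}\bar q_{t,h+1}(z).$$

Integrating (12) over a measurable set $U$ therefore gives

$$\int_UF_{h+1}\,d\mu_{h+1}\le A\lambda\int_U\sum_{t\le h}\bar q_{t,h+1}\,d\mu_{h+1}+\int\sum_aJ(s,a)\,\mu_h(ds),\tag{13}$$

where

$$J(s,a)=\int_UG_z(s)\,\pi_z(a\mid s)\,p_h(z\mid s,a)\,\mu_{h+1}(dz).$$

**Bounding the uncovered flow.** Let

$$m(s,a)=\int q_h^{\pi_z}(s)\,\pi_z(a\mid s)\,\mu_{h+1}(dz).$$

This is the density of $(s_h,a_h)$ under a random goal at step $h+1$. Writing $P_h(U\mid s,a)$ for the probability that the next state lies in $U$, we have

$$\int\sum_am(s,a)P_h(U\mid s,a)\,\mu_h(ds)=\int_U\bar q_{h+1,h+1}\,d\mu_{h+1}.\tag{14}$$

We bound $J$ in two ways. From $G_z\le q_h^{\pi_z}$ and $p_h\le C$ we get $J\le Cm$. From $G_z\le G$ and $\pi_z\le1$ we get $J\le G\,P_h(U\mid s,a)$. Taking the geometric mean,

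$$J\le\sqrt{CG\cdot m\,P_h(U\mid s,a)}\le\frac{CG}{4A\lambda}+A\lambda\,m\,P_h(U\mid s,a).$$

Sum over the $A$ actions, integrate over $s$, and use (13) and (14):

$$\int_U\big(F_{h+1}-A\lambda W_{h+1}\big)\,d\mu_{h+1}\le\frac C{4\lambda}\,u_h(\lambda).$$

Choosing $U=\{F_{h+1}>A\lambda W_{h+1}\}$ proves (11).

**Iteration.** We have $u_h\le C$ always, and $u_1(\lambda)=0$ for $\lambda\ge1$. Apply (11) repeatedly, starting from $u_h(CA^j)$. If $h\le j+1$, we reach step 1 with an argument of at least $C\ge1$, so $u_h(CA^j)=0$. Otherwise,

$$u_h(CA^j)\le u_{h-j}(C)\prod_{n=0}^{j-1}\frac1{4A^n}\le C\,4^{-j}A^{-j(j-1)/2}.$$

Finally, let $\bar f(s)=\max_{a\in\mathcal A_h(s)}f_h(s,a)$. For $\pi\in\Pi$,

$$\mathbb E_\pi f_h\le\int F_h\bar f\,d\mu_h\le u_h(CA^j)+CA^j\int W_h\bar f\,d\mu_h\le u_h(CA^j)+HCA^{j+1}\,\mathbb E_{\bar\pi}f_h .$$

The last step holds because each $t\le h$ is drawn with probability $1/H$, and the action at step $h$ is then uniform on $\mathcal A_h(s_h)$. ∎

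For finite $\mathcal S$ with uniform reference measures, $W_h\ge\bar q_{h,h}\ge F_h/|\mathcal S|$. So (6) holds with $\Lambda=H|\mathcal S|A$ and $\eta=0$, which gives the tabular bound stated after Theorem 1.

### A.3 Random Radii: Proof of Lemma 2

On a trajectory of $\pi^*$, let $I$ be the largest $i\le L$ with $\max_hg_{k,h}\le\epsilon_i$. It exists because $\epsilon_0=H$. If $I<L$, some gap exceeds $\epsilon_I/2$. Also $\epsilon_L/2\le\sigma$. In both cases,

$$\epsilon_I/2\le\sum_hg_{k,h}+\sigma .$$

Define $\varphi^i_h=\big(f_h-\epsilon_i/(2Hb)\big)_+\in[0,1]$. Since $(x-y)_+\le x^2/(4y)$ for $y>0$, we have $\varphi_h^i\le Hbf_h^2/(2\epsilon_i)$. On every trajectory,

$$b\sum_hf_h\le\sum_hg_{k,h}+\sigma+b\sum_{i=0}^L\sum_h\varphi_h^i\,\mathbf 1\{I=i\}.\tag{15}$$

Let $\pi'\in\Pi_k^i$ follow $\pi^*$ wherever its action has gap at most $\epsilon_i$, and play a zero-gap action elsewhere. Couple the two policies until they first disagree. On $\{I=i\}$ their trajectories coincide, so

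$$\mathsf E_{\pi^*}\big[\varphi_h^i\mathbf 1\{I=i\}\big]\le\mathsf E_{\pi'}\varphi_h^i\le\Lambda'\frac{Hb}{2\epsilon_i}\,\mathsf E_{\pi_k^i}f_h^2+\eta' .$$

Substitute this into the expectation of (15), and use $1/\epsilon_i=w_i/\sigma$ and $\pi_k=\sum_iw_i\pi_k^i$. ∎

### A.4 The Optimism Term for an Online Learner

By (7) and (8),

$$V(\pi^*)-\hat V_k^*\le\sqrt2H\,\hat{\mathbb E}_{\pi^*}\sum_he_{k,h}-\hat{\mathbb E}_{\pi^*}\sum_hg_{k,h}.$$

By (6), Lemma 2 applies in the world model with $\Lambda'=\Lambda$ and $\eta'=\eta$. Take $f_h=e_{k,h}$ and $b=\sqrt2H$. Then use $\hat\ell_k\le15H^2\ell_k$ and add (10):

$$V(\pi^*)-\hat V_k(\pi_k)\le2H(L+1)\sigma+\frac{15H^5\Lambda}{\sigma}\,\ell_k(\pi_k)+\sqrt2H^2(L+1)\eta.\tag{16}$$

### A.5 The Optimism Term for an Offline Learner

We work under the hypotheses of Theorem 2, on the event in (4). Write $\lesssim$ for inequality up to a factor polynomial in $H$ and $\log K$. The tuning gives $L=\mathcal O(\log(HK))$. Put

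$$\kappa=1+\log K,\qquad d_k=\ell_k(\pi_k^0),\qquad \zeta_k=219H^3(\Lambda d_k+\eta),\qquad Z=\sum_{k\le K}\zeta_k .$$

**Step 1: coverage in the true MDP.** The class $\Pi_k^0$ contains all policies. So (6) and Lemma 4 give, for every $\pi$,

$$\hat\ell_k(\pi)\le15H^2(\Lambda d_k+\eta),\qquad \ell_k(\pi)\le225H^4(\Lambda d_k+\eta).$$

Let $\pi\in\Pi_k^i$. Apply Lemma 4, then (6), then Lemma 4 again:

$$\mathbb E_\pi f_h\le9\Lambda\,\mathbb E_{\pi_k^i}f_h+36H\Lambda\,\ell_k(\pi_k^i)+183H^3(\Lambda d_k+\eta).$$

For $i=0$ we have $\ell_k(\pi_k^i)=d_k$. For general $i$ we use the bound on $\ell_k$ above. This gives

$$\mathbb E_\pi f_h\le9\Lambda\,\mathbb E_{\pi_k^0}f_h+\zeta_k\qquad\text{for all }\pi,\tag{17}$$

$$\mathbb E_\pi f_h\le9\Lambda\,\mathbb E_{\pi_k^i}f_h+38H^2\Lambda\zeta_k\qquad\text{for all }\pi\in\Pi_k^i.\tag{18}$$

**Step 2: the cumulative defect $Z$.** Fix $h$. Let $\nu_k$ be the true law of $(s_h,a_h)$ under $\pi_k^0$. Let $\rho$ be its true law under the random-goal policy of Theorem 4, built from $\mathcal M$ with all actions allowed. By Theorem 4 applied to $\mathcal M$, and by (17), all $[0,1]$-valued $f$ satisfy

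$$\nu_k(f)\le\Lambda\rho(f)+\eta,\qquad \rho(f)\le9\Lambda\nu_k(f)+\zeta_k.\tag{19}$$

Let $x_k\in[0,\Lambda]$ be the $\rho$-density of the minimum of the measures $\nu_k$ and $\Lambda\rho$. The first inequality in (19) gives

$$\rho(x_kf)\le\nu_k(f)\le\rho(x_kf)+\eta .$$

Let $B_k=\{x_k<1/(18\Lambda)\}$. After removing a $\rho$-null set, $\nu_k=x_k\rho$ on $B_k$. The second inequality in (19) then gives $\rho(B_k)\le\rho(B_k)/2+\zeta_k$, so

$$\rho(B_k)\le2\zeta_k.\tag{20}$$

Put $N_k=\sum_{n<k}x_n$. The mixture $\pi_n$ gives weight $\sigma/H$ to $\pi_n^0$, so (4) implies $\rho(N_ke_{k,h}^2)\le H\beta/\sigma$. Let $\theta=1/(1752H^4\Lambda)$. Splitting according to whether $N_k\ge\theta k$,

$$\nu_k(e_{k,h}^2)\le\eta+\frac{\Lambda H\beta}{\sigma\theta k}+\rho\big(x_k\mathbf 1\{N_k<\theta k\}\big).\tag{21}$$

At a fixed state-action pair, let $k_*\le K$ be the last index with $N_{k_*}<\theta k_*$. It exists because $N_1=0$. Then

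$$\sum_{k\le K}x_k\mathbf 1\{N_k<\theta k\}\le N_{k_*}+x_{k_*}\le\theta k_*+\Lambda .$$

The pair lies outside $B_n$ for at most $18\Lambda\theta k_*\le k_*/2$ indices $n<k_*$. Hence $k_*\le2+2\sum_{n\le K}\mathbf 1_{B_n}$. By (20), the last terms of (21) sum over $k$ to at most $2\Lambda+4\theta Z$. Summing (21) over $k$ and $h$ gives

$$\sum_kd_k\le H\Big(K\eta+\frac{\Lambda H\beta\kappa}{\sigma\theta}+2\Lambda+4\theta Z\Big).$$

Insert this into $Z=219H^3(\Lambda\sum_kd_k+K\eta)$. The coefficient of $Z$ on the right is $876H^4\Lambda\theta=1/2$. Since $\beta\ge1$ and $\sigma\le H$,

$$Z\lesssim\Lambda K\eta+\Lambda^3\beta/\sigma.\tag{22}$$

**Step 3: using earlier episodes.** As in Simchi-Levi and Xu (2022), we control the current error through the gaps predicted by earlier models. Let

$$\alpha_k=\sqrt2H\,\mathbb E_{\pi^*}\sum_he_{k,h},\qquad \Delta_k=\mathbb E_{\pi^*}\sum_hg_{k,h}\ge0 .$$

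By (9), $V(\pi^*)-\hat V_k^*\le\alpha_k-\Delta_k$.

Fix $n<k$. By (18), Lemma 2 applies to episode $n$ in the true MDP. With $f_h=e_{k,h}$ and $b=\sqrt2H\kappa$, it gives

$$\kappa\alpha_k\le\Delta_n+\sigma+\frac{9\Lambda H^3\kappa^2}{\sigma}\,\ell_k(\pi_n)+54H^4\kappa(L+1)\Lambda\zeta_n .$$

Average over $n<k$, apply (4), and sum over $k=2,\dots,K$. Each $n$ receives total weight $\sum_{k=n+1}^K1/(k-1)\le\kappa$. Divide by $\kappa$ and use $\alpha_1\le\sqrt2H^2$ to get

$$\sum_k(\alpha_k-\Delta_k)\lesssim K\sigma+\Lambda\beta/\sigma+\Lambda Z .$$

Together with (10) and (22), this yields

$$\text{Optimism}\ \lesssim\ K\sigma+\Lambda^4\beta/\sigma+\Lambda^2\sqrt{CK}.\tag{23}$$

## B Estimation Error

If the tuning scale satisfies $\sigma_0\ge H$, both theorems follow from $R(K)\le HK\le\sigma_0K$. Otherwise $\sigma_0/3\le\sigma\le\sigma_0$, which we now assume.

### B.1 Proof of Theorem 1

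By (8) and Cauchy–Schwarz,

$$\hat V_k(\pi_k)-V(\pi_k)\le\sqrt{2H^3\ell_k(\pi_k)} .$$

By (3), the expected Estimation Error is therefore at most $\sqrt{2H^3\beta K}$. Summing (16) and using (1),

$$\mathbb ER(K)\le2H(L+1)\sigma K+\frac{15H^5\Lambda\beta}\sigma+\sqrt2H^2(L+1)\sqrt{CK}+\sqrt{2H^3\beta K}.$$

With $\sigma_0=H^2\sqrt{\Lambda\beta/K}$ we have $L=\mathcal O(\log K)$, and the right side is $\mathcal O(H^3\sqrt{\Lambda\beta K}\log K)$. Substitute $\Lambda=HA^3C\Gamma$. ∎

### B.2 Proof of Theorem 2

We use the coverability potential argument of Xie et al. (2023). Fix $h$. All integrals are with respect to the product of the true reference measure $\mu_h$ and counting measure on $\mathcal A$, which has mass $A$.

Let $y_k\le C$ be the density of $(s_h,a_h)$ under $\pi_k$, and let $Y_k=C+\sum_{n<k}y_n$. Since $x\le2\log(1+x)$ on $[0,1]$, we have pointwise

$$\sum_k y_k^2/Y_k\le2C\log(1+K).$$

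By (4), $\int Y_ke_{k,h}^2\le CA+\beta$. Cauchy–Schwarz gives

$$\sum_k\mathbb E_{\pi_k}e_{k,h}\le\Big(\int\sum_k\frac{y_k^2}{Y_k}\Big)^{1/2}\Big(\sum_k\int Y_ke_{k,h}^2\Big)^{1/2}\le\sqrt{2CA(CA+\beta)K\log(1+K)} .$$

By (8) and $CA\le\Lambda$, the Estimation Error is $\lesssim\Lambda\sqrt{\beta K}$. Add (23) and take $\sigma_0=\Lambda^2\sqrt{\beta/K}$. ∎

## C Lower Bound: Proof of Theorem 3

Let $N=A^{c+j}$ and $\delta=A^{-j(j+1)/2}$, so that $K\delta=N/\delta=\sqrt{NK}$. Take $|\mathcal S|=2N(N+1)^2K^2$.

**Dynamics.** For $1\le i\le c+j$, partition the states at step $i+1$ into a *sink* containing half of them and $A^i$ equal cells $T_v$, indexed by $v\in\mathcal A^i$. Let $T_\emptyset=\{s_1\}$.

From a state of $T_v$ with $|v|=i-1$, action $a$ leads to a uniform state of $T_{va}$ with probability $\min\{1,A^{c-i}\}$. All remaining transitions lead to a uniform state of the next sink. Each cell at step $i+1$ has uniform measure $A^{-i}/2$, so all densities are at most $2A^c=C$.

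Call the $N$ cells at step $H$ the *leaves*. Whatever the agent does, it reaches a leaf with probability exactly $\delta$. Given the past, the seed, and the leaf or sink that is reached, $s_H$ is uniform in that set.

**Rewards and learner.** Rewards are deterministic and occur only at step $H$. Action 1 pays $1/2$. We call any other action at that step a *probe*. In $\mathcal M_0$, probes pay $0$. For each leaf $T_v$, the MDP $\mathcal M_v$ differs only in that probes pay $1$ on $T_v$. Its optimal value is $(1+\delta)/2$.

The learner outputs $\mathcal M_0$ until it sees a reward of $1$, and outputs the identified MDP afterwards. It is a maximum likelihood learner. It makes at most one wrong prediction on a visited pair, so (3) holds with $\beta=1$.

**Choosing the last partition.** Let $\phi_k(\omega,s)$ be the probability that the agent probes at $s$, given seed $\omega$ and the predictions of $\mathcal M_0$. By blindness, this function does not depend on the partitions. Write $\phi_k(\omega,T)$ for its average over a set $T$.

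Draw the partition at step $H$ uniformly at random. Each of its $N+1$ parts is a uniform subset of at least $(N+1)^2K^2$ states. The variance of an average over such a subset is at most the reciprocal of its size. So, in expectation over the partition,

$$\sum_{k\le K}\mathbb E_{\omega_k}\max_T\big|\phi_k(\omega_k,T)-\phi_k(\omega_k,\mathcal S)\big|\le1,$$

where $T$ ranges over the parts. Fix a partition for which this inequality holds, and put

$$X=\sum_{k\le K}\mathbb E\,\phi_k(\omega_k,\mathcal S).$$

Under $\mathcal M_0$, the expected number of probes is at least $X-1$. The expected number of probes in leaves is at most $\delta(X+1)$.

**Many probes.** Suppose $X+1>N/(2\delta)$. Each probe costs $1/2$ in $\mathcal M_0$, so the expected regret there is at least

$$(X-1)/2\ge\tfrac14\sqrt{NK}-1 .$$

**Few probes.** Otherwise, some leaf $T_v$ is probed at most $\delta(X+1)/N\le1/2$ times in expectation under $\mathcal M_0$. The interactions with $\mathcal M_0$ and $\mathcal M_v$ agree until the first such probe. Hence, in $\mathcal M_v$, the probability that $T_v$ is ever probed is at most $1/2$.

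Each episode after the first such probe reaches $T_v$ with probability at most $\delta$. So the expected number of rewards equal to $1$ is at most $(1+K\delta)/2$. The expected regret in $\mathcal M_v$ is therefore at least

$$\frac{K\delta}2-\frac{1+K\delta}4=\frac{\sqrt{NK}-1}4 .$$

In both cases the regret is at least $\frac14\sqrt{NK}-1$. Finally, $N=CA^{j+1}/(2A)$ and $(j+1)^2\ge\log_A(K/C)$. Hence

$$N\ge\frac C{2A}\exp\Big(\sqrt{\log A\,\log(K/C)}\Big),$$

which gives the stated bound. ∎

## D Implementation Details: Proof of Proposition 1

Before drawing an episode's noise, draw $M$ independent particles from each $\hat\mu_h$. Use independent sets of particles for the two planning problems, and regard them as part of the history.

Replace each next-state expectation $\int\hat p_h(y\mid s,a)v(y)\,\hat\mu_{h+1}(dy)$ by its particle average. Clip the average to $[0,H-h]$ in Step 1 and to $[0,C]$ in Step 4. Values are stored only at the particles, and one further backup evaluates them at any visited state. The running time is polynomial in $M$, $H$, $A$ and $K$.

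Each function $v$ is independent of the particles over which it is averaged, and $\int\hat p_h^2\,d\hat\mu_{h+1}\le C$. So at any fixed $(s,a)$, the backup error has mean absolute value at most $(H+C)\sqrt{C/M}$.

In a $C$-bounded MDP, the law of $(s_h,a_h)$ under every policy is at most $C\mu_h$ times counting measure. Hence a single random variable bounds the expected sum of absolute backup errors along all policies, and its mean is at most

$$HAC(H+C)\sqrt{C/M}.$$

We use this bound in the world model and, for Theorem 2, also in the true MDP. For Step 4 the variable depends on $(i,t,z)$, and we average it over $z\sim\hat\mu_t$. By Markov's inequality and a union bound, some $M=\mathrm{poly}(H,A,C,K)$ makes all these variables at most $1/K$ in all episodes, except with probability $1/K$.

Exact planning entered the proofs in two places.

1. Relations (7) and (9) now hold up to an additive $1/K$, with $\hat V^*$ and $g_h$ read as the computed quantities. This adds $\mathcal O(1)$ to the regret.
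2. A greedy policy loses at most the backup errors along itself and along an optimal policy. So (12) holds up to an error whose mean over $z$ is at most $2/K$. This adds $2/K$ to the right side of (11). The multipliers used in the iteration are at most $1/4$, so the remainder in (6) grows by at most $3/K\le3\eta$.

Only constants change. The failure event adds at most $H$ to the expected regret in Theorem 1, and $1/K$ to the failure probability in Theorem 2. ∎
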